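# The exact price of data-driven smoothing in robust estimation of regression and scale functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an equispaced periodic design with Gaussian errors, of which an expected number of at most $m=o(n)$ are gross errors. The bound $m$ is known, and the contamination may vary along the design. The target is either the regression function, when the scale is a known constant, or the logarithm of the scale function, when the mean is unknown and Lipschitz. It lies in a Sobolev ball of integer order, and the loss is integrated squared error.

We find the exact asymptotic risk attainable when the ball is unknown. For the regression function, it is Pinsker's risk with $1/n$ replaced by $\max\{1/n+c(m/n)^2,\ 4c(m/n)^2\}$, where $c$ is determined by the sharp constant in Nash's inequality. The first entry is the level for a known ball. Data-driven smoothing is therefore free if and only if $\limsup m/\sqrt n\le(3c)^{-1/2}$. For the scale function we obtain a variational formula for every $m$. With a different constant $c$, it reduces to $4c(m/n)^2$ once $m\ge\sqrt{n/(4c)}$. In each problem one estimator, which is not computationally practical, attains the bound for all orders and radii.

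*Some key words:* Adaptive estimation; Data-driven bandwidth; Gross errors; Heteroscedasticity; Nash's inequality; Pinsker's constant.

## 1 Introduction

Let the responses follow the location–scale model

$$Y_i=g(x_i)+\sigma(x_i)U_i,\qquad 1\le i\le n, \tag{1}$$

where most of the errors are standard normal and some are gross errors. Any estimator of $g$ or $\sigma$ needs an amount of smoothing, and in practice this is chosen from the contaminated sample itself.

Leung (2005) and Boente, Fraiman and Meloche (1997), among others, proposed resistant bandwidth selectors for $g$. Boente, Ruiz and Zamar (2012) proposed them for the local $M$-estimators of $\sigma$. Their limit theorems assume that the selected bandwidth is equivalent to a deterministic sequence, and they compare selectors by simulating the integrated squared error of $\log\sigma$. A basic question remains. Can the smoothing be chosen from contaminated data as well as if the smoothness of the target were known, and if not, how much is lost?

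Without outliers nothing is lost. The minimax risk over a Sobolev ball is given by Pinsker's constant (Pinsker, 1980; Nussbaum, 1985), and it can be attained without knowing the ball (Efromovich and Pinsker, 1984). Konev and Pergamenchtchikov (2010) extended this to families of noise laws with bounded variance.

With outliers, the results that we know for integrated loss concern rates. Du *et al.* (2018) treated Huber's model. Zhao and Wan (2023) and Moradi *et al.* (2025) treated adversarial corruption, and the former stressed the damage done by outliers concentrated in a short interval. Liu and Gao (2019) showed that contamination can obstruct adaptation in pointwise density estimation.

We answer the question at the level of exact constants. The design is equispaced and periodic, and the contamination probabilities may depend on $i$, with sum at most a known $m=o(n)$. For the regression function with known constant scale, choosing the smoothing from the data costs nothing up to a critical multiple of $\sqrt n$ outliers. Beyond it, the Gaussian noise disappears from the risk, and the price rises to that of doubling $m$. For the scale function with an unknown Lipschitz mean, the noise also disappears beyond an explicit multiple of $\sqrt n$. The lower bounds hold for all estimators, and so for every combination of smoother and bandwidth selector.

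Section 2 defines the estimators. Section 3 formulates the problem of choosing the smoothing and solves a deterministic version of it. Section 4 contains the main theorems, Section 5 evaluates the constants for one derivative, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2 The estimators

Fix $L>0$. For an integer $r\ge1$, put $a=1/(2r+1)$ and $\mathcal E(f)=\mathcal E_r(f)=\|f^{(r)}\|_2^2$. Let $\Theta(r,Q)$ be the set of functions in the Sobolev space $H^r$ of the circle $\mathbb R/\mathbb Z$ with $\mathcal E(\theta)\le Q$ and $|\int\theta|\le L$. We write $\Phi$ and $\varphi$ for the standard normal distribution and density, and $U\sim\Phi$. The following conditions are in force throughout.

**C1.** The design is $x_i=i/n$. The errors are independent and $U_i\sim(1-\epsilon_i)\Phi+\epsilon_iH_i$, where the $H_i$ are arbitrary and $\sum_i\epsilon_i\le m$.

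**C2.** The bound $m=m_n$ is known, and $\epsilon=m/n\to0$.

**C3.** The problem is one of the following.

- **(R)** $\sigma\equiv1$ and the target is $\theta=g$. We put $s(u)=u$ and $I=1$.
- **(S)** The target is $\theta=\log\sigma$. The function $g$ is unknown, periodic, bounded by $L$ and $L$-Lipschitz. We put $s(u)=u^2-1$ and $I=2$.

Thus $s$ is the score and $I$ the Fisher information. Condition **C1** is a fixed-design form of the average contamination neighbourhoods of Bickel (1984). It allows both a common contaminated law and patches of outliers. The risk is

$$R_n(\widehat\theta;r,Q)=\sup\mathbb E\|\widehat\theta-\theta\|_2^2,$$

with the supremum over $\theta\in\Theta(r,Q)$ and everything else allowed by **C1** and **C3**. Put

$$\rho=(1/n+\epsilon^2)^{1/2},\qquad h=h_r=\rho^{2/(2r+1)}.$$

Following the data approximation idea of Davies (1995), we first collect the fits whose residuals look like Gaussian noise after a few deletions.

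Let $\Psi$ be the class of smooth functions with compactly supported derivative, required to be even in (S). Given $\eta\in(0,1)$, take $\psi\in\Psi$ with $\mathbb E\psi(U)=0$, $\mathbb E(\psi s)(U)=1$ and $\mathbb E\psi^2\le(1+\eta)/I$. A smooth truncation of $s/I$, centred and normalized, will do.

A *candidate* consists of $\theta$, a deleted set $O\subset\{1,\dots,n\}$ and, in (S), a function $g$ as in **C3**. Its residuals are $u_i=Y_i-\theta(x_i)$ in (R) and $u_i=(Y_i-g(x_i))\,\mathrm e^{-\theta(x_i)}$ in (S).

Split the indices into consecutive bins of size between $\sqrt n$ and $3\sqrt n$, and identify a bin $J$ with the arc $\bigcup_{i\in J}(x_{i-1},x_i]$. On $J$, put $Z=|J|^{-1}\sum_{i\in J\setminus O}\psi(u_i)$. Let $\mathcal A_r$ be the set of $\theta\in\Theta(r,1/\eta)$ that belong to a candidate with the following two properties.

**A1.** $|O|\le m+(n\rho)^{3/4}$, and every arc $J$ of consecutive indices satisfies
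$$\sup_t\Big|\sum_{i\in J\setminus O}\{\mathbb I(u_i\le t)-\Phi(t)\}\Big|\le2\sqrt{|J|\log n}.$$

**A2.** For each $p=1,\dots,r$, put $\ell=\log(1/h_p)$ and let $\Pi_t$ be the projection on the angular frequencies of modulus at most $t/h_p$. Then
$$\Big|\|\Pi_tZ\|_2^2-\frac{t\,\mathbb E\psi^2}{\pi nh_p}\Big|\le h_p^{2p+1/4}\quad(0\le t\le\ell),$$
$$|\langle(\Pi_t-\Pi_{1/\ell})Z,\theta\rangle|\le h_p^{2p+1/4}\quad(1/\ell\le t\le\ell).$$

The sets $\mathcal A_r$ decrease with $r$. Let $\widehat r$ be the largest $r\le1/\eta$ with $\mathcal A_r\neq\emptyset$, and define

$$\widehat\theta_\eta=\operatorname*{argmin}_{f\in L^2}\ \sup_{\theta\in\mathcal A_{\widehat r}}\ \frac{\|f-\theta\|_2^2}{\{\mathcal E_{\widehat r}(\theta)+\eta\}^{1/(2\widehat r+1)}}. \tag{2}$$

If all the sets are empty, put $\widehat\theta_\eta=0$.

**Remark 2.1.** The criterion in (2) is strongly convex in $f$. It is upper semicontinuous in the data, because **A1** and **A2** are closed conditions on a compact parameter set. Hence the minimizer is unique and measurable. It lies in the closed convex hull of $\mathcal A_{\widehat r}$.

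## 3 Robust choice of the amount of smoothing

Pinsker's risk at radius $Q$ and noise level $v$ is

$$P(Q,v)=\{(2r+1)Q\}^{a}\Big\{\frac{rv}{\pi(r+1)}\Big\}^{1-a}.$$

This function is concave and homogeneous of degree one. Hence

$$P(Q,v)+P(Q',v')\le P(Q+Q',v+v'), \tag{3}$$

with equality when $(Q,v)$ and $(Q',v')$ are proportional.

For fixed $r$, we call a positive sequence $v_n$ *adaptively attainable* if a single estimator satisfies

$$\limsup_{n\to\infty}\ R_n(\widehat\theta;r,Q)/P(Q,v_n)\le1\qquad\text{for every }Q>0. \tag{4}$$

The best bandwidth depends on $Q$, so (4) is the natural demand on a bandwidth selector.

We next describe what a patch of outliers can hide. A *configuration* is a finite list $b=(b_1,\dots,b_k)$ of compactly supported functions in $H^r(\mathbb R)$, with repetitions allowed. It has *cost at most* $\delta$ if there are continuous, compactly supported $e_j\ge0$ with $\int e_j\le\delta$ and

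$$\mathbb E\max_j\{b_j(x)s(U)-e_j(x)\}\le0\qquad\text{for all }x. \tag{5}$$

To first order, (5) says that the $k$ targets, with contamination probabilities $e_j$, can generate the same law of the data. For any list of functions put $\operatorname{Var}(b)=\min_fk^{-1}\sum_j\|b_j-f\|_2^2$.

Let $\bar c$ be the smallest constant such that $\operatorname{Var}(b)\le P(\max_j\mathcal E(b_j),\bar c\delta^2)$ whenever $b$ has cost at most $\delta$. Let $V(\nu,\delta)$ be the smallest $v$ such that

$$\operatorname{Var}(b)+P(q,\nu)\le\frac1k\sum_{j=1}^kP\big(q+\mathcal E(b_j),v\big) \tag{6}$$

for all $q\ge0$ and all $b$ of cost at most $\delta$.

Two-point configurations give a simpler constant. Put $M(p)=\max\{\mathbb E[s(U)\mathbb I_A(U)]:\Phi(A)=p\}$ and

$$\|f\|_*=\max_{0\le p\le1}\{M(p)\|f_+\|_1+M(1-p)\|f_-\|_1\}.$$

In (R), $M(p)=\varphi(\Phi^{-1}(p))$ and $\|f\|_*=\varphi(0)\|f\|_1$. In (S), $M(p)=2z\varphi(z)$, where $p=\mathbb P(|U|>z)$. Let $c=c_r$ be the smallest constant such that

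$$\|f\|_2^2\le P\big(\mathcal E(f),4c\|f\|_*^2\big) \tag{7}$$

for all compactly supported $f\in H^r(\mathbb R)$.

Since $\|f\|_*\ge M(1/2)\|f\|_1$, the constant is finite by Nash's inequality $\|f\|_2^2\le N_r\,\mathcal E(f)^a\|f\|_1^{2-2a}$. If $N_r$ denotes the sharp constant there, then in (R)
$$c=\frac\pi2\{N_r/P(1,1)\}^{1/(1-a)}.$$

**Proposition 3.1.** *In both problems, $V$ is continuous and nondecreasing in each argument, and $V(t^2\nu,t\delta)=t^2V(\nu,\delta)$. Moreover, $c\le\bar c\le2c$ and*

$$\max\{\nu+\bar c\delta^2,\,4c\delta^2\}\le V(\nu,\delta)\le\max\{\nu+2c\delta^2,\,4c\delta^2\}. \tag{8}$$

*In* (R), *$\bar c=c$ and $V(\nu,\delta)=\max\{\nu+c\delta^2,\,4c\delta^2\}$.*

## 4 Asymptotic behaviour of the best data-driven estimators

The first theorem identifies the statistical problem with the deterministic one. Part (a) supplies the benchmark for a known ball.

**Theorem 4.1.** *Assume **C1** to **C3**, and let $r\ge1$ be an integer.*

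*(a) For each $Q>0$, $\ \inf_{\widehat\theta}R_n(\widehat\theta;r,Q)\sim P\big(Q,\,1/(nI)+\bar c\epsilon^2\big)$.*

*(b) A sequence $v_n$ is adaptively attainable if and only if $\ \liminf v_n/V(1/(nI),\epsilon)\ge1$.*

*(c) If $\eta_n\to0$ slowly enough, $\widehat\theta_{\eta_n}$ satisfies (4) with $v_n=V(1/(nI),\epsilon)$ simultaneously for all $r$.*

We call $V(1/(nI),\epsilon)$ the *optimal adaptive level*. The next two theorems follow at once from Theorem 4.1 and Proposition 3.1.

**Theorem 4.2.** *Assume **C1** and **C2** in problem* (R). *The minimax risk over a known ball is asymptotic to $P(Q,1/n+c\epsilon^2)$, and the optimal adaptive level is*

$$\max\{1/n+c\epsilon^2,\ 4c\epsilon^2\}.$$

*For fixed $r$, an estimator that is asymptotically minimax for every $Q$ exists if and only if*

$$\limsup m/\sqrt n\le(3c)^{-1/2}.$$

*If $m/\sqrt n\to\infty$, adaptation multiplies the risk by $4^{2r/(2r+1)}$ in the limit, exactly as doubling $m$ would.*

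**Theorem 4.3.** *Assume **C1** and **C2** in problem* (S).

*(a) If $m\ge\sqrt{n/(4c)}$, the optimal adaptive level is exactly $4c\epsilon^2$. If $\limsup m/\sqrt n>(4c)^{-1/2}$, no estimator is asymptotically minimax for every $Q$.*

*(b) If $m=o(\sqrt n)$, the level is asymptotic to $1/(2n)$, its value for clean data.*

*(c) For every $m$, the level lies between $1$ and $5/4$ times $\max\{1/(2n)+c\epsilon^2,\,4c\epsilon^2\}$.*

**Remark 4.1.** Noise is spread over the whole circle, whereas the least favourable outliers occupy an interval of length of order $h$. The two share the budget $Q$, which explains the sum in Theorem 4.1(a).

Within the patch, an estimator that knows $Q$ can settle halfway between two indistinguishable targets. An adaptive estimator must be very accurate at flat targets, so it may have to pay the whole distance when the other target is true. This explains the factor 4. The substance of Theorem 4.2 is that no mixture of the two obstructions is worse than the larger of them.

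**Remark 4.2.** In (R), the level involves both the inverse Fisher information $1$ and the square $\pi/2$ of the smallest gross-error sensitivity. A parametric $M$-estimator cannot have both values. Here they are needed on different parts of the design.

## 5 The constants for one derivative

**Proposition 5.1.** *For $r=1$, $c=3\pi/4$ in* (R) *and $c=3\pi\mathrm e/16$ in* (S).

Table 1 lists the consequences. Its entries are evaluations of the asymptotic formulas, not simulation results.

| Target | Level equals $4c\epsilon^2$ once $m$ reaches | Adaptive risk in that range |
|---|---|---|
| $g$ | $\frac23\sqrt{n/\pi}\approx0.376\sqrt n$ | $(27Q/4)^{1/3}\,\epsilon^{4/3}$ |
| $\log\sigma$ | $2\sqrt{n/(3\pi\mathrm e)}\approx0.395\sqrt n$ | $\frac34(\mathrm e^2Q)^{1/3}\,\epsilon^{4/3}$ |

Table 1: Thresholds and exact adaptive risks for $r=1$.

## 6 Concluding remarks

Under **C1** and **C2**, fully efficient data-driven smoothing of a regression function has a breakdown point. It is an explicit multiple of $\sqrt n$ outliers, and no resistant selector can move it. For the scale function, free adaptation holds for $m=o(\sqrt n)$ and fails above $\sqrt{n/(4c)}$.

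There are three limitations. First, in (S) we have no closed form for $\bar c$, or for the adaptive level when $m$ is a small multiple of $\sqrt n$. Second, the lower bounds use patches, so they do not apply if the errors are known to be identically distributed. Third, (2) shows what is attainable but gives no practical algorithm. We do not claim that any existing cross-validation rule attains these risks.

## A Appendix

### A.1 Proofs of Propositions 3.1 and 5.1

**Lemma A.1.** *If $b$ has cost at most $\delta$, then $\|b_i-b_j\|_*\le\delta$. Conversely, $(f,0)$ has cost at most $\|f\|_*$. In* (R), *cost at most $\delta$ also implies*
$$\sum_{i,j}w_iw_j\|b_i-b_j\|_*\le\delta/2\quad\text{for every probability vector }w.$$

*Proof.* Put $f=b_i-b_j$. Bound the maximum in (5) below by using index $i$ on the best set of probability $p$, and index $j$ elsewhere. This gives
$$M(p)f_++M(1-p)f_-\le pe_i+(1-p)e_j.$$
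Integration proves the first claim.

For the converse, let $p\in(0,1)$ attain $\|f\|_*$. Define $t_1,t_2$ by $\mathbb P(s>t_1)=p$ and $\mathbb P(s>t_2)=1-p$. Since $M'(p)=t_1$ and $M'(1-p)=t_2$, stationarity gives $t_1\|f_+\|_1=t_2\|f_-\|_1$. Put
$$e_1=f_+\mathbb E(t_1-s)_++f_-\mathbb E(s-t_2)_+,\qquad e_2=f_+\mathbb E(s-t_1)_++f_-\mathbb E(t_2-s)_+.$$
Then $e_1-e_2=t_1f_+-t_2f_-$, equality holds in (5), and $\int e_1=\int e_2=\|f\|_*$.

In (R), fix $x$ and order the values so that $b_1\le\dots\le b_k$. Put $z_j=\Phi^{-1}(w_1+\dots+w_j)$ and use index $j$ on $(z_{j-1},z_j]$ in (5). This yields
$$\sum_jw_je_j\ge\sum_{j<k}(b_{j+1}-b_j)\varphi(z_j).$$
For independent copies $U,U'$,
$$4\Phi(z)\{1-\Phi(z)\}=\mathbb P(|U|\vee|U'|>|z|)\le\mathbb P(U^2+U'^2>z^2)=\varphi(z)/\varphi(0).$$
Hence $\sum_jw_je_j\ge2\varphi(0)\sum_{i,j}w_iw_j|b_i-b_j|$, and we integrate over $x$. □

**Lemma A.2.** *Let $0<a\le1/2$, $q\ge0$ and $T(u)=\{(q+u^2)^a-\frac34(4q/3)^a\}^{1/2}$. Then $T(u)+T(v)\ge(u+v)^a$ for $u,v\ge0$.*

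*Proof.* The case $q=0$ is subadditivity. Otherwise, scale so that $q=3/4$, and put
$$F(x)=2T(x/2)=(4B^a-3)^{1/2},\qquad B=(3+x^2)/4.$$
We must show that $F(x)+F(y)\ge2z^a$, where $z=(x+y)/2$.

First,
$$F(x)\ge1-a+ax\qquad(0\le x\le\sqrt6). \tag{A.1}$$
Indeed, as a function of $a$, $F$ has a second derivative with the sign of $2B^a-3$, or zero. It is therefore concave on $[0,1/2]$ when $B\le9/4$. Equality holds in (A.1) at $a=0$. At $a=1/2$, (A.1) follows from
$$64(3+x^2)-(x^2+2x+13)^2=(x-1)^2(23-6x-x^2)\ge0.$$

Second,
$$F(2t)\ge2t^a-1+a\qquad(t\ge1). \tag{A.2}$$
For $t^2\le3/2$, use (A.1) and $t^a\le1-a+at$. For $t^2\ge3/2$, put $D(t)=F(2t)^2-(2t^a-1+a)^2$ and $w=3/(4t^2)$. Since $1-(1+w)^{a-1}\le(1-a)\log(1+w)\le(1-a)w/\sqrt{1+w}$,
$$\frac{D'(t)}{4a}=(1-a)t^{a-1}-2t^{2a-1}\{1-(1+w)^{a-1}\}\ge(1-a)t^{a-1}\Big\{1-\frac{3t^{a-1}}{2\sqrt{t^2+3/4}}\Big\}\ge0.$$
This proves (A.2).

The function $S(t)=(t^a-1+a)/t$ has maximum $S(1)=a$ and decreases for $t\ge1$. Thus $F(x)\ge1-a+xS(z)$ whenever $x\le2z$, by (A.1) if $x\le2$ and by (A.2) otherwise. Add this bound to the same one for $y$. □

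**Proof of Proposition 3.1.** Replacing $b_j(x)$ by $t\,b_j(x/w)$ multiplies the cost by $tw$, the variance by $t^2w$ and $\mathcal E$ by $t^2w^{1-2r}$. Also $P(t^2w^{1-2r}Q,t^2w^2v)=t^2wP(Q,v)$. This proves homogeneity, and shows that $\mathcal E$ can be rescaled freely at fixed cost. Monotonicity is clear. The two properties give continuity when $\nu,\delta>0$, and (8) will give it on the axes.

*Lower bounds.* Put $v_0=4c\delta^2$, and let $f$ nearly attain (7), with $\|f\|_*=\delta$. Adding a common function to a configuration preserves (5), because $\mathbb Es=0$. So $(f/2,-f/2)$ has cost at most $\delta$, which gives $\bar c\ge c$.

Applying (6) to $(f,0,\dots,0)$ with $q=0$, and letting $k\to\infty$, gives $V\ge v_0$. A configuration that nearly attains $\bar c$, with $q$ chosen to give equality in (3), gives $V\ge\nu+\bar c\delta^2$.

*Upper bounds.* We may assume $\delta>0$. Let $b$ have cost at most $\delta$, and let $i,j$ be independent uniform indices. Put $X_j=b_j^{(r)}$ and $\ell_{ij}=\|b_i-b_j\|_*/\delta\le1$. By (7),
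$$\operatorname{Var}(b)=\tfrac12\mathbb E\|b_i-b_j\|_2^2\le\tfrac12\mathbb E\,P\big(\|X_i-X_j\|_2^2,\ v_0\ell_{ij}^2\big). \tag{A.3}$$
We have $\mathbb E\|X_i-X_j\|_2^2\le2\max_j\mathcal E(b_j)$, so Jensen's inequality gives $\bar c\le2c$. In (R), $\mathbb E\ell_{ij}^2\le1/2$ by Lemma A.1, and so $\bar c=c$.

We now show that (6) holds with $v=v_0$ and $\nu=\beta v_0$, where $\beta=1/2$ in general and $\beta=3/4$ in (R). This suffices. Smaller $\nu$ are covered by monotonicity. For larger $\nu$, split $q$ in the proportion $\beta v_0:(\nu-\beta v_0)$ and use (3) to obtain $V\le\nu+(1-\beta)v_0$. Divide throughout by $P(1,v_0)$, so that $P(Q,v_0)$ becomes $Q^a$.

For $\beta=1/2$, by (A.3) it is enough that
$$\tfrac12\mathbb E\|X_i-X_j\|_2^{2a}+\tfrac12(2q)^a\le\mathbb E(q+\|X_j\|_2^2)^a.$$
As in Schoenberg (1938), use $y^a=C\int_0^\infty(1-\mathrm e^{-ty})t^{-1-a}dt$. Put $G=\mathbb E\exp(-t\|X_j\|_2^2)$. Powers of an inner product are positive semidefinite kernels, so expanding $\exp(2t\langle X_i,X_j\rangle)$ gives $\mathbb E\exp(-t\|X_i-X_j\|_2^2)\ge G^2$. The claim follows from $(G^2+\mathrm e^{-2tq})/2\ge G\mathrm e^{-tq}$.

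For $\beta=3/4$ in (R), put $T_j=T(\|X_j\|_2)$. The claim is $\operatorname{Var}(b)\le\mathbb ET_j^2$. By (A.3), Lemma A.2 and $\ell_{ij}^{2-2a}\le\ell_{ij}\le1$,
$$\operatorname{Var}(b)\le\tfrac12\mathbb E(T_i+T_j)^2\ell_{ij}\le\tfrac12\mathbb E(T_i-T_j)^2+2\,\mathbb E\,T_iT_j\ell_{ij}.$$
Lemma A.1 with weights proportional to $T_j$ bounds the last term by $(\mathbb ET_j)^2$. The right side is thus at most $\mathbb ET_j^2$. □

**Proof of Proposition 5.1.** The sharp Nash inequality on the line is
$$\|f\|_2^6\le\frac{27}{16\pi^2}\|f'\|_2^2\|f\|_1^4,$$
with equality for $(1+\cos x)\mathbb I(|x|\le\pi)$; see Sz.-Nagy (1941) and Carlen and Loss (1993). Equivalently, $\|f\|_2^2\le P(\mathcal E(f),\frac32\|f\|_1^2)$. In (R), this gives $4c\varphi(0)^2=3/2$.

In (S), $M$ is concave, with maximum $M^*=2\varphi(1)$ at $p^*=\mathbb P(|U|>1)$. Put $A=\|f_+\|_1$ and $B=\|f_-\|_1$, and assume by symmetry that $A\ge B$. Since $p^*/(1-p^*)>0.46>\sqrt2-1$,
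$$\|f\|_*\ge M^*\Big(A+\frac{p^*}{1-p^*}B\Big)\ge M^*\sqrt{A^2+B^2}.$$
Nash's inequality for $f_+$ and $f_-$, together with (3), gives $4cM^{*2}\le3/2$. The nonnegative extremal function gives equality. □

### A.2 Proof of Theorem 4.1: lower bounds

Put $\alpha=h^{r-1/2}=\rho/h$. Note that $\alpha\to0$ and $nh^{2r+1}\ge1$.

**Lemma A.3.** *Suppose that $1/(nI\rho^2)\to\nu$ and $\epsilon/\rho\to\delta$ along a subsequence. Let $b$ be zero or have cost less than $\delta$. For any estimator, any $q\ge0$ and any $\gamma>0$,*
$$\liminf\ h^{-2r}\,\frac1k\sum_jR_n\big(\widehat\theta;r,q+\mathcal E(b_j)+\gamma\big)\ge\operatorname{Var}(b)+P(q,\nu).$$

*Proof.* We use the maximum of densities, as in Huber (1965). Let $\varphi_t$ be the density of $U+t$ in (R) and of $\mathrm e^tU$ in (S). Then $\varphi_t=\varphi(1+ts)+O(t^2)$ in $L^1$. View $x_i$ as a point of $(-1/2,1/2]$, and put $b_{ij}=b_j(x_i/h)$ and $e_{ij}=e_j(x_i/h)$. Define the densities
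$$p_i=z_i^{-1}\max_j(1-\alpha e_{ij})\varphi_{\alpha b_{ij}},$$
where $z_i$ is the normalizing constant.

Apart from $O(nh)$ indices, $p_i=\varphi$. For those indices, (5) gives $z_i\le1+O(\alpha^2)$. Hence $p_i\ge(1-\epsilon_{ij})\varphi_{\alpha b_{ij}}$ with $0\le\epsilon_{ij}\le\alpha e_{ij}+O(\alpha^2)$. It follows that $\sum_i\epsilon_{ij}\le n\rho\{\int e_j+o(1)\}\le m$ for large $n$. If $b=0$, take $e_j=0$.

Draw independent $W_i\sim p_i$. Set $Y_i=\theta^0(x_i)+W_i$ in (R), and $Y_i=\mathrm e^{\theta^0(x_i)}W_i$ in (S). For every $j$, these data satisfy **C1** with target $\theta^0+\alpha b_j(\cdot/h)$. Take $j$ uniform and $\theta^0$ random and independent of $j$. The data are then independent of $j$. So the Bayes risk is $h^{2r}\operatorname{Var}(b)$ plus the Bayes risk for $\theta^0$.

If $q\nu=0$, take $\theta^0=0$. Otherwise use Pinsker's prior, as follows. Define $\lambda$ by
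$$q=\frac{r\nu}{\pi(r+1)(2r+1)}\lambda^{-2r-1}.$$
Give $\sqrt2\cos2\pi lx$ and $\sqrt2\sin2\pi lx$, $l\ge1$, independent coefficients distributed as $s_l\xi$, where
$$s_l^2=(nI)^{-1}\{(2\pi l\lambda h)^{-r}-1\}_+.$$
Here $\xi$ is bounded and centred, with variance one and a smooth density of Fisher information at most $1+\tau$.

The location or scale information of $p_i$ is $I$ when $p_i=\varphi$. It is always at most $kI/z_i$, because its score agrees almost everywhere with that of a maximizing component. Each coefficient therefore has information at most $nI\{1+O(h)\}$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $\theta^0$ is at least
$$\sum_{l:\,s_l>0}\frac{2}{nI\{1+O(h)\}+(1+\tau)s_l^{-2}}\ge\frac{1+o(1)}{1+\tau}\,h^{2r}\frac{r\nu}{\pi(r+1)\lambda}=\frac{1+o(1)}{1+\tau}\,h^{2r}P(q,\nu).$$

Also $\mathbb E\,\mathcal E(\theta^0)\to q$, and each of the $O(1/h)$ coefficients contributes $O(h)$ to $\mathcal E(\theta^0)$. Apply Hoeffding's inequality to this sum and to its cross term with the bump. Given $j$, the target lies in $\Theta(r,q+\mathcal E(b_j)+\gamma)$ outside an event of probability $O(\mathrm e^{-C/h})$, for some $C>0$.

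Projecting $\widehat\theta$ on a fixed $L^2$ ball that contains all these targets does not increase the loss. It makes the contribution of that event $o(h^{2r})$. Finally let $\tau\to0$. □

Suppose that $v_n$ is adaptively attainable, and that $v_n/\rho^2\to v<\infty$ along a subsequence as in the lemma. Letting $\gamma\to0$ gives (6) for $b=0$ and for all configurations of cost less than $\delta$. By continuity, $v\ge V(\nu,\delta)$. This proves necessity in (b).

For the lower bound in (a), take a configuration that nearly attains $\bar c$, with cost just below $\delta$. Rescale it and choose $q$ so that $q+\max_j\mathcal E(b_j)=Q-\gamma$, in proportions that give, or approach, equality in (3). If $\delta=0$, take $b=0$.

### A.3 Proof of Theorem 4.1: upper bounds

Fix $\eta$ and $r\le1/\eta$. All estimates are uniform in the sample and in the candidates.

*The true candidate.* Let $\theta\in\Theta(r,1/\eta)$ be the true target, and let $O$ be the set of indices drawn from the $H_i$. Given $O$, the other residuals are independent standard normal. Bernstein's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality show that **A1** fails with probability $O(n^{-6})$.

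For **A2**, consider one order $p$, write $h=h_p$, and divide by $h^{2p}$. The first statistic is a quadratic form in the independent, bounded, centred variables $\psi(u_i)$. Its matrix has rank $O(\ell/h)$ and norm at most $1/(nh^{2p})\le h$.

The $l$th Fourier coefficient of $Z$ has second moment $n^{-1}\mathbb E\psi^2\{1+O(\rho+l^2/n)\}$. So the mean of the form differs from the centring in **A2** by $O(h\ell^3)$. The second statistic is a linear form whose squared coefficients sum to $O(h\ell^{2p})$.

Apply the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and Hoeffding's inequality, with a union bound over the $O(\ell/h)$ projections. The failure probability is $O(\exp(-h^{-1/3}))$. Thus
$$\mathbb P(\theta\notin\mathcal A_r)=o(h_r^{2r}). \tag{A.4}$$

The rest of the argument is deterministic. For $\chi\in\Psi$ and residuals $u$, let $Z^\chi[u;O]$ equal $|J|^{-1}\sum_{i\in J\setminus O}\{\chi(u_i)-\mathbb E\chi(U)\}$ on each bin $J$.

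**Lemma A.4.** *Let two candidates $(\theta,g,O)$ and $(\tilde\theta,\tilde g,\tilde O)$ satisfy **A1**, with $\theta,\tilde\theta\in\Theta(r,1/\eta)$. Put $\Delta=\theta-\tilde\theta$, and let $d$ be the fraction of each bin lying in $O\cup\tilde O$. For fixed $\chi\in\Psi$,*
$$\big|Z^\chi[\tilde u;O]-Z^\chi[u;O]-\mathbb E(\chi s)\,\Delta\big|\le o(1)(|\Delta|+d)+\xi,\qquad\|\xi\|_2=O(n^{-1/2}\log n).$$

*Proof.* In (S), $\tilde u_i=\mathrm e^{\Delta(x_i)}u_i+\Gamma(x_i)$, where $\Gamma=(g-\tilde g)\mathrm e^{-\tilde\theta}$. These functions are uniformly bounded and equicontinuous. On an arc of about $n\sqrt\rho$ indices, **A1** makes both empirical residual distributions converge to $\Phi$. The only increasing affine map that preserves $\Phi$ is the identity. Therefore $\|\Delta\|_\infty+\|\Gamma\|_\infty\to0$.

On each bin, let $w$ be $n^{-1/2}$ plus the oscillations of $\theta$ and $\tilde\theta$. The Cauchy–Schwarz inequality gives $\|w\|_2=O(n^{-1/2})$. Put $\beta_n=n^{-1/4}\sqrt{\log n}$. Let $\chi$ be smooth with compactly supported derivative, and not necessarily even. Taylor's formula, and **A1** applied to the functions $\chi'(u)$ and $u\chi'(u)$ of bounded variation, give
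$$Z^\chi[\tilde u;O]-Z^\chi[u;O]=\Delta\,\mathbb E(U\chi')+\Gamma\,\mathbb E\chi'+O\big\{(|\Delta|+|\Gamma|)(d+\beta_n+|\Delta|+|\Gamma|)+w\big\}.$$

First take $\chi$ odd, with $\mathbb E\chi'=1$. The left side is $O(d+\beta_n)$ by **A1**, and so $|\Gamma|\le C(d+\beta_n+w+|\Delta|)$.

Now take $\chi$ even. Then $\mathbb E\chi'=0$ and $\mathbb E(U\chi')=\mathbb E(\chi s)$. Substituting the bound on $\Gamma$ proves the claim, with $\xi=C(w+\beta_n^2)$.

In (R), $\tilde u_i=u_i+\Delta(x_i)$. The same expansion applies with $\Delta$ in the place of $\Gamma$ and no scale term, and $\mathbb E\chi'=\mathbb E(\chi s)$. □

*Rescaling.* From now on, replace each function $f$ by $f(h\,\cdot)/\alpha$, defined on a circle of length $1/h$. This preserves $\mathcal E$, divides $\|f\|_2^2$ by $h^{2r}$, and divides $\|f\|_1$ by $\rho$. Lemma A.4 keeps its form, now with $\|d\|_1=O(1)$ and $\|\xi\|_2\to0$.

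By **A1**, each candidate satisfies
$$\sup_B\Big|\int_BZ^\chi[u;O]\Big|=O\big(h^{-r}\sqrt{\log n/n}\big)\to0, \tag{A.5}$$
where $B$ ranges over arcs of length at most one. Integration by parts then gives $\|K*Z\|_\infty\to0$ for each Schwartz kernel $K$.

The next lemma separates the effect of the noise from that of the outliers. The localization is in the spirit of concentration-compactness (Lions, 1984).

**Lemma A.5.** *Fix $k$ and $\gamma>0$. Suppose that $\mathbb E\psi^2/(n\rho^2)\to\nu$ and $\epsilon/\rho\to\delta$ along a subsequence. For large $n$ and any $\theta_1,\dots,\theta_k\in\mathcal A_r$, there are $q\ge0$ and a configuration $b$ of cost at most $\delta+\gamma$ with*
$$q+\mathcal E(b_j)\le\mathcal E(\theta_j)+\gamma,\qquad\operatorname{Var}(\theta_1,\dots,\theta_k)\le\operatorname{Var}(b)+P(q,\nu)+\gamma.$$
*If $\theta_1\in\mathcal A_{r+1}$, we may take $q=0$ and $b_1=0$.*

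*Proof.* It suffices to obtain errors $C\gamma$, with $C$ independent of $\gamma$. Attach to $\theta_j$ its residuals $u^j$, its deleted set $O_j$ and its function $Z_j$. Let $d_j$ be the rescaled fraction of each bin lying in $O_j$. Put $d=\sum_jd_j$, $\Delta_j=\theta_j-\theta_1$ and $y_j=\theta_j+Z_j$.

*Step 1: kernels.* Take an even $\kappa\in C_c^\infty$ that equals one near zero, satisfies $(1-|t|^r)_+\le\kappa\le1$, and is close in $L^2$ to this lower bound. Let $K_\lambda$ have Fourier transform $\kappa(\lambda t)$. For the Pinsker filter itself,
$$\inf_{\lambda>0}\Big\{\lambda^{2r}q+\frac{\nu}{2\pi\lambda}\int(1-|t|^r)_+^2dt\Big\}=P(q,\nu).$$
By compactness, we can choose $\kappa$ and a finite set $\Lambda$ such that
$$\min_{\lambda\in\Lambda}\{\lambda^{2r}q+\nu\|K_\lambda\|_2^2\}\le P(q,\nu)+\gamma\qquad(0\le q\le1/\eta). \tag{A.6}$$

Take $\mu<\min\Lambda$ so small that $\|\theta_j-K_\mu*\theta_j\|_2\le\gamma$, and put $F_\lambda=K_\mu-K_\lambda$. The transform of $F_\lambda$ vanishes near zero and is bounded in modulus by $|\lambda t|^r$. For $K=K_\lambda$ or $K=F_\lambda$, **A2** and summation by parts give
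$$\|K*Z_j\|_2^2\to\nu\|K\|_2^2,\qquad\langle K*Z_j,F_\lambda*\theta_j\rangle\to0. \tag{A.7}$$

Changing the deleted set from $O_j$ to $O_1$ changes a bin average by $O(d)$. Lemma A.4 therefore gives
$$|y_j-y_1|\le Cd+o(1)|\Delta_j|+\xi. \tag{A.8}$$
Write
$$\Delta_j=(\Delta_j-K_\lambda*\Delta_j)+K_\lambda*(y_j-y_1)-K_\lambda*(Z_j-Z_1).$$
By (A.7) and (A.8), $\|\Delta_j\|_2\le C'+o(1)\|\Delta_j\|_2$. Thus $\Delta_j$ is bounded in $H^r$. In particular, it is uniformly bounded and Hölder of order $1/2$.

*Step 2: isolating the patches.* Let $W$ be the convolution of $d$ with $(1+x^2)^{-1}$. It has bounded integral, and $|W'|\le W$. For $\tau>0$, the set $\{W>\tau\}$ is therefore covered by $O(1/\tau)$ unit arcs.

Choose a smooth $\vartheta$ with values in $[0,\pi/2]$ that equals $\pi/2$ on these arcs. We can arrange that its derivatives of orders $1$ to $r$ are at most $\tau$, and that its support consists of boundedly many arcs of total length at most $C_\tau$. Put $\omega=\sin\vartheta$ and $\bar\omega=\cos\vartheta$.

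Write $\approx$ and $\lessapprox$ for relations whose errors vanish as $n\to\infty$ and then $\tau\to0$. Since $\|\bar\omega W\|_2^2\le\tau\|W\|_1$, (A.8) gives, for each kernel $K$ in (A.7),
$$\|\bar\omega\,K*(y_j-y_1)\|_2\approx0. \tag{A.9}$$

*Step 3: away from the patches.* Put $q=\min_j\|\bar\omega\theta_j^{(r)}\|_2^2$, and let $j_0$ attain the minimum. Choose $\lambda$ for this $q$ in (A.6), and write $F=F_\lambda$.

We have $F*\theta_j=G*\theta_j^{(r)}$, where $G$ is a Schwartz function whose transform is bounded by $\lambda^r$. The commutator of $G*$ with multiplication by $\bar\omega$ has norm at most $\tau\int|xG(x)|dx$. Hence
$$\|\bar\omega F*\theta_{j_0}\|_2^2\lessapprox\lambda^{2r}q.$$

By (A.5), $\|\omega K*Z_j\|_2\to0$. Together with (A.7), this yields
$$\|\bar\omega(F*\theta_j\pm K*Z_j)\|_2^2\approx\|\bar\omega F*\theta_j\|_2^2+\nu\|K\|_2^2. \tag{A.10}$$

Take $K=F$ and the plus sign. By (A.9), the left side is asymptotically the same for all $j$. Therefore $\|\bar\omega F*\theta_j\|_2^2\lessapprox\lambda^{2r}q$ for every $j$.

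Now take $K=K_\lambda$ and the minus sign, noting that $F*\theta_j-K_\lambda*Z_j=K_\mu*\theta_j-K_\lambda*y_j$. By (A.9) and (A.6),
$$\|\bar\omega(K_\mu*\theta_j-K_\lambda*y_1)\|_2^2\lessapprox P(q,\nu)+\gamma.$$
The centre $K_\lambda*y_1$ does not depend on $j$, so
$$\operatorname{Var}(\bar\omega\theta_1,\dots,\bar\omega\theta_k)\lessapprox P(q,\nu)+C\gamma. \tag{A.11}$$

*Step 4: on the patches.* Let $\chi_1,\dots,\chi_k\in\Psi$ be nonnegative, with sum one. In each bin,
$$\sum_j\sum_{i\in J\setminus O_j}\chi_j(u_i^1)\le|J|,\qquad\text{that is,}\qquad\sum_jZ^{\chi_j}[u^1;O_j]\le\sum_jd_j\,\mathbb E\chi_j.$$
Apply Lemma A.4 to each term and average over $[x,x+t]$, with $t\le1$ fixed. Denoting these averages by bars and using (A.5), we obtain
$$\sum_j\mathbb E\big[\chi_j\{s\bar\Delta_j(x)-\bar d_j(x)\}\big]\le o(1)\quad\text{uniformly in }x.$$

The supremum of the left side over such partitions of unity is $\mathbb E\max_j(s\bar\Delta_j-\bar d_j)$. The coefficients $\bar\Delta_j,\bar d_j$ range over a bounded set, so finitely many partitions approximate this supremum uniformly. By the Hölder bound on $\Delta_j$, for large $n$,
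$$\mathbb E\max_j\{s\Delta_j(x)-\bar d_j(x)\}\le C'\sqrt t.$$
Thus the functions $\omega\Delta_j$ satisfy (5) with $e_j=\omega(\bar d_j+C'\sqrt t)$. By **A1**, $\int e_j\le\delta+o(1)+C_\tau C'\sqrt t$. This is at most $\delta+\gamma$ if $t$ is chosen small after $\tau$.

Cut the circle within an arc where $\omega$ vanishes, and regard these functions as defined on $\mathbb R$. The $r$th derivatives of $C_c^\infty$ functions are dense in $L^2(\mathbb R)$. Choose $b_0\in C_c^\infty$ with $\|b_0^{(r)}-\omega\theta_1^{(r)}\|_2\le\tau$, and put $b_j=\omega\Delta_j+b_0$.

Then $b$ has cost at most $\delta+\gamma$, and $\operatorname{Var}(b)=\operatorname{Var}(\omega\theta_1,\dots,\omega\theta_k)$. Leibniz's rule gives
$$\mathcal E(b_j)\approx\|\omega\theta_j^{(r)}\|_2^2\le\mathcal E(\theta_j)-q.$$
Since $\omega^2+\bar\omega^2=1$, adding (A.11) proves the main assertion.

If $\theta_1\in\mathcal A_{r+1}$, then $\|\theta_1^{(r+1)}\|_2=O(h)$ after rescaling. Hence $\|F_\lambda*\theta_1\|_2\to0$ and $\|\theta_1^{(r)}\|_\infty\to0$. We may then use $j_0=1$ and $q=0$ in Step 3, and $b_0=0$ in Step 4. □

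*Completion of the proof.* Put $v'=(1+\eta)V(1/(nI),\epsilon)/\rho^2$. By (8), it is bounded and bounded away from zero. For fixed $k$ and large $n$, every sample has the following two properties:

$$\operatorname{Var}(\theta_1,\dots,\theta_k)\le\frac1k\sum_jP\big(\mathcal E(\theta_j)+\eta/2,v'\big)\qquad(\theta_j\in\mathcal A_r), \tag{A.12}$$

$$\|\theta-\theta_1\|_2^2\le P\big(\mathcal E(\theta)+\eta/2,v'\big)\qquad(\theta\in\mathcal A_r,\ \theta_1\in\mathcal A_{r+1}). \tag{A.13}$$

Otherwise, pass to a violating subsequence on which $\nu$ and $\delta$ exist. There $V(\nu,\delta)\le\liminf v'$. For small $\gamma$, Lemma A.5 and (6) contradict a violation of (A.12). Its last assertion, with Lemma A.1, (7) and $4c\delta^2\le V(\nu,\delta)$, contradicts a violation of (A.13).

Next we use Maurey's sampling argument and the duality behind Kirszbraun's theorem; see Minty (1970). Let $w$ be a finitely supported probability on $\mathcal A_r$, with variance $\operatorname{Var}_w$. Averaging (A.12) over $k$ independent draws from $w$ gives
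$$(1-1/k)\operatorname{Var}_w\le\mathbb E_wP(\mathcal E(\theta)+\eta/2,v').$$
Choose $k$, depending only on $\eta$ and $r$, so that this implies $\operatorname{Var}_w\le\mathbb E_w\,t(\theta)$, where $t(\theta)=P(\mathcal E(\theta)+\eta,v')$.

On any finite subset of $\mathcal A_r$, the minimax theorem gives
$$\min_f\max_\theta\{\|f-\theta\|_2^2-t(\theta)\}=\max_w\{\operatorname{Var}_w-\mathbb E_w\,t(\theta)\}\le0.$$
Closed balls are weakly compact, so some $f$ satisfies $\|f-\theta\|_2^2\le t(\theta)$ for all $\theta\in\mathcal A_r$. If $\widehat r=r$, the minimizer in (2) has the same property.

If $\widehat r>r$, apply this conclusion at order $\widehat r$. In the original units, $\widehat\theta_\eta$ is within $O(h_{\widehat r}^{\widehat r})=o(h_r^r)$ of an element of $\mathcal A_{r+1}$. By (A.13), the same bound $t(\theta)$ holds for large $n$.

The loss is bounded for fixed $\eta$, by Remark 2.1. So (A.4) yields, for $n\ge n(\eta)$ and all $r,Q\le1/\eta$,
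$$R_n(\widehat\theta_\eta;r,Q)\le P\big(Q+2\eta,\ (1+\eta)V(1/(nI),\epsilon)\big).$$
Letting $\eta_n\to0$ slowly proves (c), and hence sufficiency in (b).

For the upper bound in (a), fix $r$ and take $\eta$ with $r,Q\le1/\eta$. Use the centre of the smallest ball containing $\mathcal A_r\cap\Theta(r,Q)$, or zero if this set is empty. Lemma A.5, the definition of $\bar c$ and (3) give (A.12) on this set, with right side
$$P\big(Q+\eta/2,\ (1+\eta)\{1/(nI)+\bar c\epsilon^2\}/\rho^2\big).$$
The sampling argument and (A.4) apply unchanged. Finally let $\eta\to0$. □
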